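# THE COST OF MULTI-STEP COUPLING FOR BLACK-BOX MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulated transitions are needed to make two copies of an unknown Markov chain, with $n$ states and mixing time at most $\tau$, agree at time $t$ with probability $1/2$. For couplers which have a fixed budget and are exact for every transition matrix, and for $\tau$ and $t/\tau$ above an absolute constant, the answer is of order $t+(n\tau^2/t)\log(t/\tau)$.

## 1. Introduction

Let $X$ and $Y$ be copies of a Markov chain with transition matrix $P$, started at $x$ and $y$. However they depend on each other, the coupling inequality gives

$$\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}\le \mathbb P(X_t\ne Y_t).\tag{1}$$

A coupling which can be simulated therefore certifies convergence. Couplings with exact marginals are also the basis of unbiased estimation (Jacob, O'Leary and Atchadé, 2020).

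Breyer and Roberts (2000) showed how to obtain couplings from a simulation program with almost no analysis of the chain. They run auxiliary paths, called *catalysts*, onto which the other paths may jump. More catalysts mean more simulation, and ought to mean an earlier meeting, but no rate of exchange between the two is proved.

We find the best possible rate on a finite state space. Suppose that the chain has $n$ states and mixing time at most $\tau$, and is available only through a simulator. When $\tau$ and $t/\tau$ exceed an absolute constant, the number of simulated transitions which is necessary and sufficient for $\mathbb P(X_t=Y_t)\ge1/2$ is, up to absolute constants,

$$t+\frac{n\tau^2}{t}\log\frac t\tau .\tag{2}$$

Thus coupling within a constant multiple of the mixing time costs order $n\tau$, whatever catalysts are used. Waiting longer is cheaper, and the least value of (2) is of order $\tau\sqrt{n\log n}$. In particular, the order $\tau\sqrt n$ suggested by the birthday problem is never attained.

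Three conventions matter. The marginals must be exact for every transition matrix, including those which mix slowly. The budget is fixed in advance; for a budget which holds only in expectation, we prove the lower bound $n\tau^2/t$ when $t\le\tau\sqrt n$. Finally, only simulated transitions are counted, and we do not claim that our coupler is cheap in arithmetic.

The classical benchmark is to run the copies independently, which takes time and work $O(n\tau)$ (Propp and Wilson, 1998). Recent generic couplers use densities one step at a time (Phan et al., 2026), or couple two unknown distributions from independent samples [14]. The scale $\sqrt n$ is familiar from convergence tests (Benjamini and Morris, 2007), intersection times (Peres et al., 2017) and approximate sampling of bridges on regular graphs (Biswas, Pyne and Rubinfeld, 2021), none of which concerns exact coupling at a prescribed time. We borrow two old ideas: exchanging the futures of intersecting paths (Karlin and McGregor, 1959; Fomin, 2001), and the fact that paths with the same transition counts are equally likely (Whittle, 1955; Diaconis and Freedman, 1980).

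Section 2 defines the problem and states the main theorem. Section 3 describes a coupler which reroutes paths through their intersections, and Section 4 shows that it attains (2). Section 5 introduces the hard chains and an identity which every exact coupler obeys. Section 6 deduces the lower bound, which also allows a limited number of evaluations of $P$.

## 2. Black-Box Couplers

Fix $E=\{1,\dots,n\}$ and distinct $x,y\in E$. Let $\mathcal M(n,\tau)$ be the set of stochastic matrices on $E$ such that

$$\max_{u,v}\|P^\tau(u,\cdot)-P^\tau(v,\cdot)\|_{TV}\le1/4.\tag{3}$$

Reversibility is not assumed.

A *call* at $u$ returns an independent sample from $P(u,\cdot)$. A *coupler with horizon $t$* is a randomized algorithm which makes calls at adaptively chosen states, stops almost surely, and returns two paths $(X_s)_{s\le t}$ and $(Y_s)_{s\le t}$. For **every** stochastic matrix $P$ on $E$, these must have the laws of the chain started at $x$ and at $y$. The algorithm may depend on $n,\tau,t,x,y$. It has *budget* $k$ if it never makes more than $k$ calls.

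Write $\mathrm{Cost}(n,\tau,t)$ for the least budget of a coupler with horizon $t$ such that $\mathbb P(X_t=Y_t)\ge1/2$ for all $P\in\mathcal M(n,\tau)$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $n\ge2$, $\tau\ge C$ and $t\ge C\tau$,*

$$c\Big(t+\frac{n\tau^2}{t}\log\frac t\tau\Big)\le \mathrm{Cost}(n,\tau,t)\le C\Big(t+\frac{n\tau^2}{t}\log\frac t\tau\Big).$$

The proof is completed in Section 6. There we also let the coupler make *evaluations*, each of which returns a chosen entry $P(u,v)$. The Independence and Catalytic Couplers of Breyer and Roberts, applied to a flow which moves distinct states independently, use a fixed number of calls and evaluations per step. Their Funnelweb Coupler samples the reversed chain, and lies outside our model.

**Example: The Autocatalytic Coupler.** Theorem 5 of Breyer and Roberts bounds the distance to equilibrium by

$$\mathbb E\prod_{s=0}^t\Big(1-\frac{P(X_s,Y_{s+1})P(Y_s,X_{s+1})}{P(X_s,X_{s+1})P(Y_s,Y_{s+1})}\Big)_+,$$

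where $X$ and $Y$ are independent and $Y$ is stationary. Suppose that the stationary law is uniform and each row of $P$ has at most $d$ nonzero entries. A given factor differs from $1$ with probability at most $d/n$, so the expectation is at least $1-(t+1)d/n$. For the lazy walk on a regular expander of bounded degree, this coupler therefore needs order $n$ steps. Since $\tau=O(\log n)$, Theorem 1 gives a coupler whose horizon and budget are both $O(\sqrt n\log^{3/2}n)$.

## 3. Coupling by Rerouting

Catalysts act on paths at equal times. Two paths which visit the same state at *different* times can also exchange futures, and such visits are far more common. One exchange puts the clocks out of step. However, $m$ possible exchanges offer exponentially many routes, so we may hope to correct any discrepancy once $m$ is logarithmic in the horizon.

Call $4\tau$ consecutive transitions a *block*, and put $h=\lfloor t/(4\tau)\rfloor$.

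**Rerouting Coupler:** Couples two paths by rearranging simulated transitions.

**Requires:** A simulator for $P$.

**Parameter:** $j=1,2,\dots$, the number of runs from each initial state. Put $K=16jh$.

**Returns:** Paths $X$ and $Y$ of length $t$, using at most $18jt$ calls.

**Method:**

1. Choose uniformly $2j$ nonnegative integers with sum $K$. Simulate independent runs with these numbers of blocks, the first $j$ from $x$ and the others from $y$. We call such a list of runs a *family*. Let $H(u,v)$ be its total number of one-step transitions from $u$ to $v$.
2. For any family, let $\xi_s$ and $\zeta_s$ be the states of runs $1$ and $j+1$ after $s$ blocks, or a cemetery state if the run is shorter. Choose $s$ uniformly in $\{1,\dots,h\}$. Draw two families, each uniform among those with counts $H$, so that $\xi_s$ in the first and $\zeta_s$ in the second are maximally coupled.
3. Let $X$ follow run $1$ of the first family and $Y$ follow run $j+1$ of the second, each for at most $s$ blocks. Extend both to time $t$ by fresh calls. Use the same calls for both if they completed $s$ blocks at the same state.

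**Lemma 2.** *The Rerouting Coupler has exact marginals for every $P$.*

*Proof.* The probability of a family is a constant times $\prod_{u,v}P(u,v)^{H(u,v)}$. Given $H$, the simulated family is therefore uniform. Each family drawn in step 2 thus has the law of the simulated one, and is independent of $s$. Hence $X$ is a $P$-chain stopped at an independent time and then continued afresh. The same holds for $Y$. □

**Theorem 3.** *There are absolute constants $A$ and $h_0$ such that, if $h\ge h_0$ and $j\ge An h^{-2}\log h$, the Rerouting Coupler has $\mathbb P(X_t=Y_t)\ge1/2$ for every $P\in\mathcal M(n,\tau)$.*

The proof, given in the next section, uses splitting, although the coupler never needs to know the minorization. The following is a quantitative form of the standard two-step construction of small sets (compare Kendall and Montana, 2002).

**Lemma 4.** *If $P\in\mathcal M(n,\tau)$ and $L\ge n$, there is a map $\psi:\{1,\dots,L\}\to E$ such that $P^{4\tau}(u,v)\ge|\psi^{-1}(v)|/(32L)$ for all $u,v$.*

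*Proof.* Let $\pi$ be stationary. The left side of (3) is submultiplicative in time, so $\|P^{2\tau}(u,\cdot)-\pi\|_{TV}\le1/16$. Call $(u,v)$ *poor* if $P^{2\tau}(u,v)<\pi(v)/2$. For each $u$, the $v$ with $(u,v)$ poor have $\pi$-measure at most $1/8$. By Markov's inequality, the set

$$G=\{v:\pi\{w:(w,v)\text{ is poor}\}\le1/4\}$$

has $\pi(G)\ge1/2$. For any $u$ and any $v\in G$, summing over those $w$ for which neither $(u,w)$ nor $(w,v)$ is poor gives $P^{4\tau}(u,v)\ge\pi(v)/8$. The integers $\lfloor4L\pi(v)\rfloor$, $v\in G$, sum to at least $2L-n\ge L$. Choose $\psi$ with values in $G$ and fibres no larger than these. □

We may therefore generate each block as follows. Draw a *label* $i$ uniformly from $\{1,\dots,32L\}$. If $i\le L$, the block ends at $\psi(i)$; otherwise its end is drawn from the residual kernel. Then fill in the intermediate states from their conditional law. The labels are independent, and the runs have the same law as before.

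Two blocks *match* if they have the same label and this label is at most $L$. Matching blocks end at the same state.

## 4. Forgetting the Initial State

Mark one of the $K$ simulated blocks uniformly at random. Let $Z$ be its final state and $S\ge1$ its *age*, that is, its rank within its run. Put $\chi=1$ if that run starts at $x$, and $\chi=-1$ otherwise. We shall show that $(H,Z,S)$ says little about $\chi$.

Fix a small $\delta>0$. In this section $o(1)$ refers to $h\to\infty$, uniformly in $n,\tau,j$ and $P$, under the hypotheses of Theorem 3 with $A$ large in terms of $\delta$.

The run lengths arise by placing $2j-1$ separators at random among $K+2j-1$ cells, and each run has at most one block of each age. Hence

$$\mathbb P(\text{a given run has fewer than }s\text{ blocks})\le\frac{s}{8h},\qquad \mathbb P(S\le s)\le\frac s{8h}.\tag{4}$$

Let $m$ be a constant multiple of $\log h$. By labelling *at level $m$* we mean taking $L=\lceil jh^2/(64m)\rceil$, which is at least $n$ when $A$ is large. Two given blocks then match with probability $\beta=1/(1024L)$, and

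$$(1-o(1))m\le\beta Kh\le m,\qquad K/L=o(1).\tag{5}$$

Given the run lengths and the mark, the number of matches in any specified set of pairs has variance at most twice its mean. Indeed, a pair shares a block with at most $2K$ others, and two such pairs both match with probability $\beta/(32L)$.

Put

$$m_1=16\delta^{-2}\log h,\qquad \theta_0=\frac{4\pi m_1}{\delta h}.$$

We treat slowly and rapidly varying functions of the age separately. For the former, one exchange is enough.

**Lemma 5.** *Let $g:\mathbb Z\to[-1,1]$ be determined by $(H,Z)$, with $|g(s+1)-g(s)|\le\theta_0$ for all $s$. Then $|\mathbb E\chi g(S)|\le4\delta$ for large $h$.*

*Proof.* Label at level $A_0\log h$, with $A_0$ chosen below. Put $b=\lfloor\delta h\rfloor$ and $w=\lfloor\delta/\theta_0\rfloor$. Let $N$ count the matching pairs of the following kind: one block precedes the mark in its run, the other lies in a run from the opposite initial state, and their ages $s,s'$ satisfy $s,s'\le b$ and $|s-s'|\le w$.

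Given the lengths and the mark, the mean $\Lambda'$ of $N$ is at most

$$\Lambda=\beta j\,\#\{(s,s')\in\{1,\dots,b\}^2:|s-s'|\le w\}.$$

By (5), $\Lambda\to\delta^5A_0/(512\pi)$. Choose $A_0$ so that this limit exceeds $\delta^{-2}$. A pair counted in $\Lambda$ is unavailable only if $S\le b$ or the other run has fewer than $b$ blocks. Thus (4) gives $\mathbb E(\Lambda-\Lambda')\le\delta\Lambda$, and

$$\mathbb E|N/\Lambda-1|\le\delta+\sqrt{2/\Lambda}\le3\delta .$$

Given a pair counted by $N$, exchange the parts of the two runs which follow its blocks, carrying the mark along. This is an involution on labelled, marked families with a distinguished such pair. It preserves probability, $H$ and $Z$. It reverses $\chi$, and changes $S$ by at most $w$. Therefore

$$2\,|\mathbb E N\chi g(S)|\le w\theta_0\,\mathbb EN\le\delta\Lambda .$$

The last two displays prove the lemma. □

For the second estimate, write $\hat g(\theta)=\sum_sg(s)e^{i\theta s}$.

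**Lemma 6.** *Let $g:\mathbb Z\to[-1,1]$ be summable and determined by $(H,Z)$. Suppose that $\sum_sg(s)^2\le h$ and $\hat g=0$ on $[-\theta_0,\theta_0]$. Then $|\mathbb E\chi g(S)|\le3\delta+o(1)$.*

*Proof.* Label at level $m=m_1$. A *junction* is a label at most $L$ carried by exactly two unmarked blocks. Let $M$ be the number of junctions, and put $B=2M+1+2j$. The *stem* is the marked run up to and including the mark. A junction is *split* if exactly one of its blocks lies in the stem. The configuration is *rich* if at least $\delta^2m/2$ junctions are split.

*Step 1: Typical configurations.* Since $\mathbb EM\le\beta K^2/2\le8jm$, with probability at least $1-\delta$ we have

$$B\le32jm/\delta.\tag{6}$$

Also $\delta h<S\le(1-\delta)K$, except with probability $\delta/8+\delta+o(1)$. Given such lengths and mark, the number of matches between unmarked blocks in the stem and blocks outside it has mean $\mu\ge(1-o(1))\delta^2m$ and variance at most $2\mu$. The expected number of these whose label occurs a third time is at most $\mu K/L=o(\mu)$. So for large $h$, the configuration is rich and satisfies (6) with probability at least $1-3\delta$.

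It now suffices to show that $\mathbb E[\chi g(S)1_{\rm rich}\mid M]=o(1)$, uniformly in $M$ satisfying (6). Fix such an $M$.

*Step 2: Pieces and switches.* Write the runs in a row, each followed by a bar, using $K+2j$ cells in all. Cut after each bar, each junction block and the mark. This gives $B$ *pieces*. Number the bars and the junctions at random, and name the blocks of junction $v$ as $(v,0)$ and $(v,1)$ at random. Draw an independent uniform *setting* $\omega\in\{0,1\}^M$.

The *exit* of a piece is the name of its last cell. Its *entrance* is $i$ if it begins run $i$, the mark if it follows the mark, and $(v,b\oplus\omega_v)$ if it follows the block $(v,b)$. Index pieces by their entrances. Let $W$ be the resulting bijection from entrances to exits, and $\ell_e$ the number of cells in piece $e$.

Any bijection $W$ and setting $\omega$ prescribe a way of joining the pieces. Call $(W,\omega)$ *valid* if no closed loop results. For each $\omega$ there are $2j(B-1)!$ valid bijections, obtained by arranging $2M+1$ named blocks in $2j$ ordered lists and assigning a bar to each list.

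By exchangeability of the labels, the cut cells other than the last form a uniform subset of the first $K+2j-1$ cells, and the order of their names is independent and uniform. Consequently $(W,\omega)$ is uniform among valid pairs, and $\ell$ is an independent uniform composition of $K+2j$ into $B$ positive parts.

*Step 3: Conditioning on the pieces.* Let $\mathcal G$ be generated by $W$ and the labelled contents of the pieces. Then $H$ and $Z$, and hence $g$, are $\mathcal G$-measurable. The two blocks of a junction end at the same state, so all valid settings give families of equal probability. Given $\mathcal G$, the setting is therefore uniform among the valid ones. Let $N(W)$ be their number.

A valid pair $(W,\omega)$ determines the sign $\chi(\omega)$, the set $\Pi(\omega)$ of pieces in the stem, and richness. The age is $S(\omega)=\sum_{e\in\Pi(\omega)}\ell_e$. Define

$$F(\theta)=2^{-M}\sum_{\omega\text{ valid, rich}}\chi(\omega)e^{i\theta S(\omega)},\qquad \Phi^2=\frac1{2\pi}\int_{\theta_0\le|\theta|\le\pi}|F(\theta)|^2d\theta .$$

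By Parseval's identity and the Cauchy–Schwarz inequality,

$$|\mathbb E[\chi g(S)1_{\rm rich}\mid\mathcal G]|\le\frac{2^M}{N(W)}\sqrt h\,\Phi .$$

Each of the $B!$ bijections $W$ has probability $N(W)/(2^M\,2j(B-1)!)$. Averaging gives

$$|\mathbb E[\chi g(S)1_{\rm rich}\mid M]|\le\frac B{2j}\sqrt h\,\max_W(\mathbb E_\ell\Phi^2)^{1/2}.\tag{7}$$

*Step 4: Two settings.* Fix $W$ and valid settings $\omega,\omega'$. Let $r$ be the number of junctions which are split for $\omega$ and at which the settings differ.

At such a junction, let $e$ be the arriving piece in $\Pi(\omega)$, and $e'$ its successor under $\omega'$. Then $e'\notin\Pi(\omega)$, while $\Pi(\omega')$ contains both or neither of $e,e'$. So the coefficients of $\ell_e$ and $\ell_{e'}$ in $S(\omega)-S(\omega')$ differ by exactly one. The $r$ pairs $(e,e')$ are disjoint.

Condition on their sums $\sigma_1,\dots,\sigma_r$ and on all the other lengths. The first length in pair $i$ is uniform on $\{1,\dots,\sigma_i-1\}$, independently of the other pairs. Its characteristic function has modulus at most $\pi/(|\theta|(\sigma_i-1))$ for $0<|\theta|\le\pi$. Merging each pair and counting compositions gives

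$$\mathbb E_\ell\prod_{i=1}^r\frac1{\sigma_i-1}=\binom{K+2j-r-1}{B-r-1}\Big/\binom{K+2j-1}{B-1}\le\Big(\frac BK\Big)^r .$$

By (6), $\pi B/(K\theta_0)\le1/2$. Hence $|\mathbb E_\ell e^{i\theta(S(\omega)-S(\omega'))}|\le2^{-r}$ for $\theta_0\le|\theta|\le\pi$.

For rich $\omega$, the average of $2^{-r}$ over *all* $\omega'\in\{0,1\}^M$ is at most $(3/4)^{\delta^2m/2}\le h^{-2}$. Thus $\mathbb E_\ell\Phi^2\le h^{-2}$, and (7) is at most $16m/(\delta\sqrt h)=o(1)$. □

*Proof of Theorem 3.* For a count matrix $H_0$ and $z\in E$, put

$$\Delta_s(H_0,z)=\mathbb P(H=H_0,\xi_s=z)-\mathbb P(H=H_0,\zeta_s=z).$$

Let $g(s)$ be the sign of $\Delta_s(H,Z)$ for $1\le s\le h$, and zero otherwise. Runs from the same state are exchangeable, so

$$\mathbb E\chi g(S)=\frac jK\sum_{s=1}^h\sum_{H_0,z}|\Delta_s(H_0,z)|.$$

The maximal coupling and (4) now give

$$\mathbb P(X_t=Y_t)\ge\frac78-\frac1{2h}\sum_{s=1}^h\sum_{H_0,z}|\Delta_s(H_0,z)|=\frac78-8\,\mathbb E\chi g(S).\tag{8}$$

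Fix an even Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g_0$ be the convolution on $\mathbb Z$ of $g$ with $s\mapsto\theta_0\varphi(\theta_0s)$, and let $g_1=g-g_0$. For large $h$ we have $\theta_0\le1$, and there is an absolute constant $c_0\ge1$ with

$$|g_0|,|g_1|\le c_0,\qquad |g_0(s+1)-g_0(s)|\le c_0\theta_0 .$$

Poisson summation gives $\hat g_1(\theta)=(1-\hat\varphi(\theta/\theta_0))\hat g(\theta)$ on $[-\pi,\pi]$. So Lemma 5 applies to $g_0/c_0$ and Lemma 6 to $g_1/c_0$. Hence $\mathbb E\chi g(S)\le7c_0\delta+o(1)$. Take $\delta=1/(224c_0)$ and use (8). □

## 5. Chains with Hidden Maps

We turn to lower bounds. The hard chains occasionally apply one of $d$ fixed maps, which the coupler must discover. Let $\tau\ge100$, and from now on put

$$\lambda=100/\tau,\qquad h=\lambda t,\qquad d=\lceil n^{1/20}\rceil .$$

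We assume $h\le n^{0.51}$. The notation $o(1)$ refers to $h\to\infty$, and constants in $O(\cdot)$ are absolute.

A *slot at $u$* is a pair $\sigma=(u,i)$ with $1\le i\le d$. Give the slots independent *values* $f(u,i)$, uniform on $E\setminus\{u\}$, and set

$$R_f(u,v)=\frac{\#\{i:f(u,i)=v\}}d,\qquad P_f=(1-\lambda)\,\mathrm{Id}+\lambda R_f .$$

Probabilities below include the choice of $f$.

**Lemma 7.** *With probability $1-o(1)$, $P_f\in\mathcal M(n,\tau)$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If $Z_i$ are independent centred $n\times n$ matrices of norm at most $a$, and both $\sum\mathbb EZ_iZ_i^T$ and $\sum\mathbb EZ_i^TZ_i$ have norm at most $b$, then

$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{b+as/3}\Big).$$

With one summand per slot, this applies to $R_f-\mathbb ER_f$ with $a=b=1/d$. So $\|R_f-\mathbb ER_f\|\le n^{-1/50}$ with probability $1-o(1)$.

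Row vectors with sum zero keep that property under $R_f$, and $\mathbb ER_f$ multiplies them by $-1/(n-1)$. Hence for $i\ge26$, any two rows of $R_f^i$ are within $\sqrt{2n}\,(2n^{-1/50})^{i}=o(1)$ in $\ell^1$. The number of moves by time $\tau$ is binomial with mean $100$, and is below $26$ with probability less than $1/8$. □

Consider a coupler which makes at most $n^{19/20}(\tau/t)^{3/4}$ evaluations. We answer its requests by two operations: *reading* the value of a slot, and *testing* whether a slot has a specified value. A call at $u$ returns $u$ with probability $1-\lambda$, and otherwise reads a uniform slot at $u$. An evaluation of $P_f(u,v)$, $u\ne v$, tests all slots at $u$ against $v$.

A *route* from $v_0$ is a sequence of steps $(\sigma_i,v_i)$, where $\sigma_i$ is a slot at $v_{i-1}$ and $v_i\ne v_{i-1}$. We call $v_i$ the *head* of the step. We do not require $f(\sigma_i)=v_i$. A route is *tame* if no slot occurs twice, no head occurs three times, and neither $x$ nor $y$ is a head.

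Let $I$ be the set of integers within $10\sqrt h$ of $h$. If the number of moves of $X$ lies in $I$, we turn $X$ into a route $\Gamma$: for each move $u\to v$, test all slots at $u$ against $v$, and choose uniformly one which passes. Otherwise $\Gamma$ is undefined. Define $\Gamma'$ from $Y$ in the same way. The total number of tests is bounded by a deterministic

$$q=O(nh^{-3/4}).\tag{9}$$

By exactness, a route $\gamma$ from $x$ with $i\in I$ steps satisfies

$$\mathbb P(\Gamma=\gamma\mid f)=\binom ti\lambda^i(1-\lambda)^{t-i}d^{-i}\prod_{(\sigma,v)\in\gamma}1\{f(\sigma)=v\},\tag{10}$$

and likewise for $\Gamma'$. Thus each route has binomial length and, until a slot is repeated, has fresh uniform slots and heads. Within $2h$ steps, tameness fails with probability $O(h^2/(nd)+h^3/n^2+h/n)=o(1)$. By Chebyshev's inequality for the lengths,

$$\mathbb P(\Gamma\text{ and }\Gamma'\text{ are defined and tame})\ge0.98-o(1).\tag{11}$$

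The *transcript* consists of all the auxiliary randomness and the results of all reads and tests. A slot is *known* if it has been read or has passed a test. Let $\rho$ be the number of known slots.

Each operation concerns a single slot, so the values remain independent given the transcript. An unknown slot is uniform on the values not yet excluded, and so passes any one test with probability at most $2/n$. For a function $\phi_\sigma$ on $E$, write $\langle\phi_\sigma\rangle$ for the conditional mean of $\phi_\sigma(f(\sigma))$ given the transcript.

**Lemma 8.** *For any route $\gamma$ and functions $\phi_\sigma$,*

$$\mathbb E\Big[1_{\Gamma=\gamma}\prod_{\sigma\notin\gamma}\langle\phi_\sigma\rangle\Big]=\mathbb P(\Gamma=\gamma)\prod_{\sigma\notin\gamma}\mathbb E\phi_\sigma(f(\sigma)),$$

*where the products run over slots not used by $\gamma$. The same holds for $\Gamma'$.*

*Proof.* The transcript determines $\Gamma$, so the left side is $\mathbb E[1_{\Gamma=\gamma}\prod_{\sigma\notin\gamma}\phi_\sigma(f(\sigma))]$. Now condition on $f$. The right side of (10) involves only slots of $\gamma$, whose values are independent of the others. □

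The first consequence is that an exact coupler cannot favour paths into which many known transitions lead. For a route $\eta$ with at most $2h$ steps, let $V(\eta)$ be its set of heads. Let $J(\eta)$ be the number of known slots, not used by $\eta$, whose values lie in $V(\eta)$. Put

$$\Theta=\frac{(\rho+1)h+q}{n}.$$

For $\theta\in\{1/4,100\}$, define $\phi^{\eta,\theta}_\sigma(v)=\theta^{1\{v\in V(\eta)\}}/z_\sigma$, where $z_\sigma=1+O(h/n)$ makes the mean equal to one. A known slot has $\langle\phi_\sigma^{\eta,\theta}\rangle=\theta^{1\{f(\sigma)\in V(\eta)\}}e^{O(h/n)}$. An unknown slot tested $i$ times has $\langle\phi_\sigma^{\eta,\theta}\rangle=e^{O(i/n)}$. So for any set $\mathcal S$ of slots,

$$\prod_{\sigma\in\mathcal S}\langle\phi_\sigma^{\eta,\theta}\rangle=\theta^{\#\{\sigma\in\mathcal S\text{ known}:\ f(\sigma)\in V(\eta)\}}\,e^{O(\Theta)}.\tag{12}$$

Apply Lemma 8 with $\phi_\sigma^{\gamma,100}$ and sum over $\gamma$. For an absolute constant $C_1$,

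$$\mathbb E\big[100^{J(\Gamma)}e^{-C_1\Theta};\ \Gamma\text{ defined}\big]\le1,\tag{13}$$

and likewise for $\Gamma'$. Nothing so far requires a fixed budget.

**Proposition 9.** *There are absolute constants $c,C>0$ with the following property. Let $\tau\ge100$ and $C\tau\le t\le\tau\sqrt n$. Suppose that a coupler with horizon $t$, using calls only, makes at most $cn\tau^2/t$ calls in expectation for each $P\in\mathcal M(n,\tau)$. Then $\mathbb P(X_t=Y_t)<1/2$ for some such $P$.*

*Proof.* For large $C$ we have $h\le n^{0.51}$. By Lemma 7 and two applications of Markov's inequality, there are at most $10^6cn/h$ reads with probability at least $0.8-o(1)$. By (9), with probability $1-o(1)$ no unknown slot passes a test. On these events $\Theta\le1/C_1$, provided $c$ is small.

Suppose that both routes are tame and $X_t=Y_t$. The first slot of $\Gamma'$ is at $y$, so it is not used by $\Gamma$. The last slot of $\Gamma'$ which is not used by $\Gamma$ is known and has its value in $V(\Gamma)$. Hence $J(\Gamma)\ge1$.

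By (11) and (13), $\mathbb P(X_t=Y_t)\le0.22+e/100+o(1)$ on average over $f$. Lemma 7 completes the proof. □

## 6. The Price of Meeting at Equal Times

Proposition 9 uses only the fact that the two paths intersect. The logarithm in (2) comes from making them arrive together.

To detect this, we centre each transition indicator along a candidate route for $Y$, as in path expansions for random matrices. By Lemma 8 the product has mean zero. Routes which the coupler has really found must therefore be cancelled by routes with gaps, and we shall see that these carry too little weight.

**Theorem 10.** *There are absolute constants $c,C>0$ with the following property. Let $\tau\ge100$, $t\ge C\tau$ and*

$$t\le k\le c\,\frac{n\tau^2}{t}\log\frac t\tau .$$

*For every coupler with horizon $t$ which makes at most $k$ calls and at most $n^{19/20}(\tau/t)^{3/4}$ evaluations, there is a $P\in\mathcal M(n,\tau)$ with $\mathbb P(X_t=Y_t)<1/4$.*

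*Proof.* Put $m=10^4c\log h$ and $\kappa=nm/h$. We choose $c$ at the end, and then $C$, so we may assume that $h$ is large and $m\ge1$. Constants in $O(\cdot)$ do not depend on $c$. The hypothesis gives $h\le\lambda k\le\kappa$. Hence $h^2\le nm$ and $h\le n^{0.51}$, so Section 5 applies.

*Step 1: Typical transcripts.* The number of reads is stochastically dominated by $\mathrm{Bin}(k,\lambda)$. The number of slots made known by tests is dominated by $\mathrm{Bin}(q,2/n)$. Since $h/n=o(1)$, binomial moment generating functions and Hölder's inequality give, for each absolute constant $C'$,

$$\mathbb E\Theta=O(m),\qquad \mathbb E[(\rho+q)e^{C'\Theta}]\le(\kappa+q)e^{O(m)}.\tag{14}$$

Let $|\eta|$ be the number of steps of $\eta$, and put $D(\eta)=|\eta|-|V(\eta)|$. By (10), $\mathbb E[D(\Gamma');\Gamma'\text{ tame}]=O(h^2/n)=O(m)$. From (11), (13), (14) and Markov's inequality, there is an absolute constant $C_2$ such that the event

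$$\Omega_0=\{\Gamma,\Gamma'\text{ are defined and tame, and }J(\Gamma')+D(\Gamma')+\Theta\le C_2m\}$$

has probability at least $0.9$.

*Step 2: Centring.* Let $a(\sigma,v)=1$ if $\sigma$ is known and has value $v$, and $a(\sigma,v)=0$ otherwise. For $\sigma$ at a state other than $v$, define $e(\sigma,v)$ by

$$\mathbb P(f(\sigma)=v\mid\text{transcript})-\frac1{n-1}=a(\sigma,v)+e(\sigma,v).$$

Then $e(\sigma,v)=-1/(n-1)$ if $\sigma$ is known or has failed a test against $v$. Otherwise $e(\sigma,v)=i/((n-1)(n-1-i))$, where $i$ is the number of values excluded by tests of $\sigma$. So $e(\sigma,\cdot)$ vanishes for all but at most $\rho+q$ slots. Writing $q_v$ for the number of tests against $v$, we also have

$$|e(\sigma,v)|\le\frac2n,\qquad \sum_\sigma|e(\sigma,v)|\le\epsilon_v:=\frac2n(\rho+q_v+1).\tag{15}$$

*Step 3: Cancellation.* For a tame route $\gamma$ from $x$ with length in $I$, let $\mathcal R(\gamma)$ be the set of tame routes from $y$ which have length in $I$, end where $\gamma$ ends, and have the same head as $\gamma$ at each shared slot. This set does not depend on $f$. On $\Omega_0\cap\{X_t=Y_t\}$ we have $\Gamma'\in\mathcal R(\Gamma)$.

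Fix $\gamma$ and $\eta\in\mathcal R(\gamma)$. In Lemma 8, take $\phi_\sigma=1_{\{v\}}-1/(n-1)$ for each step $(\sigma,v)$ of $\eta\setminus\gamma$, and $\phi_\sigma=\phi_\sigma^{\eta,1/4}$ for slots used by neither route. The first step of $\eta$ is not in $\gamma$, so at least one factor has mean zero.

Multiply the resulting identity by the constant $4^{-D(\eta)-J_0}$, where $J_0$ counts the steps of $\gamma\setminus\eta$ with heads in $V(\eta)$. All slots of $\gamma$ are known on $\{\Gamma=\gamma\}$. By (12), we obtain

$$\mathbb E\Big[1_{\Gamma=\gamma}\,\Xi(\gamma,\eta)\prod_{\eta\setminus\gamma}(a+e)\Big]=0,\tag{16}$$

where $\Xi(\gamma,\eta)=4^{-J(\eta)-D(\eta)}e^{O(\Theta)}$ is positive on $\{\Gamma=\gamma\}$.

Expand the product according to the set $G$ of steps at which $e$ is chosen, and call these steps *gaps*. Shared steps have $a=1$. The terms with no gaps are nonnegative, and the term $\eta=\Gamma'$ is at least $e^{-O(m)}$ on $\Omega_0\cap\{X_t=Y_t\}$. Summing (16) over $\gamma$ and $\eta$ therefore gives

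$$e^{-O(m)}\,\mathbb P(\Omega_0,\ X_t=Y_t)\le\mathbb E\big[e^{O(\Theta)}U;\ \Gamma\text{ tame}\big],\tag{17}$$

where

$$U=\sum_{\eta\in\mathcal R(\Gamma)}\ \sum_{\emptyset\ne G\subseteq\eta}4^{-J(\eta)-D(\eta)}\prod_G|e|\prod_{\eta\setminus G}a .$$

*Step 4: Routes with gaps.* An adaptive coupler may have found a great many routes. The factor $4^{-J-D}$ compensates for this.

Let $i_v$ be the number of known slots with value $v$, and put $\bar a(\sigma,v)=a(\sigma,v)/\max(1,i_v)$. Then $\sum_\sigma\bar a(\sigma,v)\le1$. In a nonzero term of $U$, a head with $i_v=0$ must be the head of a gap. Since $\sum_{v\in V(\eta)}i_v\le J(\eta)+|\eta|$, it follows that

$$\sum_{v\in V(\eta)}(i_v-1)_+\le J(\eta)+D(\eta)+|G|.$$

Each head occurs at most twice, and $\max(1,i)^2\le4^{(i-1)_+}$. Hence the term is at most

$$\prod_G4|e|\prod_{\eta\setminus G}\bar a .$$

To sum these products, cut $\eta$ at its first gap and make the following choices in order.

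* The length of $\eta$ has $|I|=O(\sqrt h)$ possible values.
* The slot $\sigma$ of the first gap has at most $\rho+q$ possible values, and its factor is at most $8/n$.
* The part before the gap leads from $y$ to the state of $\sigma$ without returning to $y$. Such routes, of all lengths together, have total $\bar a$-weight at most one. Indeed, they are distinct trajectories of the backward sub-Markov chain defined by $\bar a$, stopped on reaching $y$.
* The part after the gap now has a prescribed length, and ends where $\Gamma$ ends. Its starting point determines the head of the gap. Summing over later gaps gives its steps the weights $\bar a+4|e|$. By (15), dividing these by $1+4\epsilon_v$ gives another backward sub-Markov chain. Along a tame route with at most $2h$ steps, the divisors have product at most $e^{16\Theta}$. So this part contributes at most $e^{16\Theta}$.

Thus $U\le O(\sqrt h)\,(\rho+q)e^{16\Theta}/n$.

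*Step 5: Conclusion.* Inserting this in (17), and using (14) and (9), we find an absolute constant $C_3$ such that

$$\mathbb P(\Omega_0,\ X_t=Y_t)\le e^{O(m)}\,\frac{\sqrt h\,(\kappa+q)}{n}\le e^{C_3m}h^{-1/4}.$$

Choose $c$ so that $10^4cC_3=1/8$. Then $\mathbb P(X_t=Y_t)\le0.1+h^{-1/8}$ on average over $f$, and Lemma 7 supplies the required chain. □

*Proof of Theorem 1.* For the upper bound, take the least $j$ allowed by Theorem 3. The budget $18jt$ is then of order (2).

For the lower bound, every coupler using calls only has budget $k\ge t$. To see this, let $P(x,x)=p$ and $P(x,y)=1-p$, with the other rows fixed. The probability of any output is a polynomial in $p$ of degree at most $k$, whereas $X$ must remain at $x$ throughout with probability $p^t$. Theorem 10 now shows that a successful coupler also has $k>c\,n\tau^2t^{-1}\log(t/\tau)$. □

We do not know whether the logarithm is necessary when the budget holds only in expectation. The estimate (14) uses the fixed budget, and rare long runs could in principle supply the cancellation in (16).
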